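# A sharp dose threshold for correcting Brownian drift of an unknown Gaussian image

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drift correction recovers the path of a moving specimen from a movie when the specimen is itself unknown. At low dose no two frames can be aligned, and the question is how much dose the whole movie needs. We answer it for a periodic Gaussian image of known spectrum in white Gaussian noise, under Brownian drift that covers many pixels but a vanishing fraction $\epsilon$ of the field width. When the spectral signal-to-noise ratio (SNR) of the whole exposure is of order $\epsilon$, we find the limiting evidence and, outside a countable set of doses, the limiting optimal registration error. Spectra that are continuous and largest at zero frequency have a sharp threshold. If the peak SNR is $c\epsilon$, a positive fraction of the signal can be restored when $c>c_*$, and none can when $c<c_*$. The constant $c_*$ does not depend on the spectrum, has a variational formula, and lies between 2.41 and 6.14. A polynomial-time algorithm restores nearly all the signal up to any frequency below which the SNR exceeds a larger constant multiple of $\epsilon$.

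## I. Introduction

Drift correction is the registration of many short exposures of a scene that wanders while it is recorded. It is needed in cryogenic electron microscopy [2]–[4] and fluorescence nanoscopy [5], and the visual system faces it because the eye never rests [6]. Longer frames are blurred, shorter frames are noisier, and the total dose is often fixed by radiation damage. Clement, Bierbaum and Sethna [1] argued that one should learn a model of the latent image and shift the model, instead of comparing frames. They called this Super Registration. How far can this principle be pushed?

Most earlier limits are Cramér–Rao bounds (CRB) or Ziv–Zakai bounds [7], [8]. Aguerrebere et al. [8] found that more frames lower the SNR at which alignment breaks down. They treated independent shifts, and noted that a random walk may suit microscopy better. Romanov, Bendory and Ordentlich [9] proved a sharp transition in sample complexity, again for independent shifts. For correlated motion there are results for parametric drift [5], an approximate decoder for a random walk [6], and a study of tracking a known object [10]. Exact error formulas exist for low-rank matrix estimation [11] and group synchronization [12], with independent unknowns and a fixed number of channels. In our problem the unknown is a path, and the Fourier channels far outnumber its resolvable steps. To our knowledge no sharp limit was known for it.

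Here we reduce the problem exactly to that of tracking a known image. The reduction, combined with the scale invariance of planar Brownian motion, gives the rule

$$\text{critical spectral SNR of the exposure}=c_*\times\frac{\text{rms drift per axis}}{\text{width of the field}}.$$

This is the threshold for partial recovery, under the model and conditions of Section II. It does not involve the pixel size. Registering a single pair of sharp frames needs more dose by a factor of the order of the total drift in pixels. We end with a coarse-to-fine form of Super Registration that works within a constant factor of the threshold.

Our lower bound on the evidence adapts Guerra's interpolation as used in [13]. Our upper bound adapts the fixed-overlap argument of El Alaoui and Krzakala [14]. We run both by exchanging one Fourier mode at a time, as in Lindeberg's method. Aligning frames to their current sum, and working from coarse to fine, are standard practice; see [3] for the former.

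## II. Theory of movie formation

We use the periodic model of [1], with Fourier shifts and white noise, and allow arbitrarily short frames. The image has $N=n^2$ pixels, with $n$ odd. The index $k$ runs over one member of each pair $\pm k$ of nonzero frequencies in $(2\pi/n)\mathbb Z^2\cap[-\pi,\pi]^2$.

The drift $\Delta$ is a standard planar Brownian motion on $[0,T]$, started at 0, with law $\nu$. Thus $\sqrt T$ is the rms drift per axis in pixels, and $\epsilon=\sqrt{T/N}$ is its ratio to the field width. The movie is

$$dy_k(t)=\sqrt{q_k/T}\;a_k\,e^{-ik\cdot\Delta_t}\,dt+dw_k(t).\tag{1}$$

The $a_k$ are standard complex Gaussians, the $w_k$ are complex Brownian motions with $E|w_k(t)|^2=t$, and all of these and $\Delta$ are independent. The known number $q_k$ is the SNR at frequency $k$ that the summed movie would have without drift. It is proportional to the dose.

### A. Integrating out the image

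For a candidate path $X$, put

$$\zeta_k(X)=\frac1{\sqrt T}\int_0^Te^{ik\cdot X_t}dy_k(t),\qquad m_k(X)=\frac1T\int_0^Te^{ik\cdot X_t}dt.$$

The sum of the movie aligned along $X$ has coefficients $\zeta_k(X)$, with signal part $\sqrt{q_k}\,a_km_k(X-\Delta)$. So $m_k(X-\Delta)$ is the transfer function of the remaining blur.

Let $E_0$ denote expectation under pure noise. A mode with a fixed amplitude $b$ in place of $\sqrt{q_k}a_k$ has likelihood ratio $\Gamma_{k,b}$. Averaging over $a_k$ gives the likelihood ratio $\Lambda_k$ of (1):

$$\Gamma_{k,b}(X)=e^{2\operatorname{Re}(\bar b\zeta_k(X))-|b|^2},\qquad \Lambda_k(X)=\frac1{1+q_k}\exp\frac{q_k|\zeta_k(X)|^2}{1+q_k}.$$

Gaussian integration gives

$$E_0\,\Gamma_{k,b'}(X)\Gamma_{k,b}(X')=e^{2\operatorname{Re}(\bar b'b\,m_k(X-X'))},\qquad E_0\,\Lambda_k(X)\Lambda_k(X')=\frac1{1-q_k^2|m_k(X-X')|^2},\tag{2}$$

the second for $q_k<1$. The evidence relative to pure noise, and its mean logarithm, are

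$$Z=\int\prod_k\Lambda_k(X)\,\nu(dX),\qquad F=E\log Z.$$

We score an estimated path by its *restored power*

$$\mathcal P(\hat\Delta)=\frac{\sum_kq_k^2|m_k(\hat\Delta-\Delta)|^2}{\sum_kq_k^2}.$$

For a flat spectrum this is the fraction of the expected image power passed by the remaining blur. It ignores a common shift of all frames.

Let $\rho_k(X)$ be the function $(s,t)\mapsto e^{ik\cdot(X_t-X_s)}$. It is a unit vector in $L^2(ds\,dt/T^2)$ that records all relative shifts, and $(\rho_k(X),\rho_k(X'))=|m_k(X-X')|^2$. Define

$$r_k=E\big\|E[\rho_k(\Delta)\mid y]\big\|^2,\qquad R=\frac{\sum_kq_k^2r_k}{\sum_kq_k^2}.$$

Then $1-r_k$ is the minimum mean square error for $\rho_k(\Delta)$, and we call $1-R$ the *optimal registration error*. A posterior sample has $E\mathcal P=R$. Together with Cauchy–Schwarz, this gives

$$R\le\sup_{\hat\Delta}E\,\mathcal P(\hat\Delta)\le\sqrt R.\tag{3}$$

### B. The low-dose regime

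Integrals over frequency use the measure $d^2k/(2\pi)^2$. We identify a function on the modes with the even step function that is constant on the lattice cells centered at the modes and zero on the cell of the origin.

**Assumption (A).** $T\to\infty$, $\epsilon\to0$, and $q_k=\epsilon S_N(k)$, where the $S_N\ge0$ are uniformly bounded and converge in $L^1$ to a function $S$ with $\int S>0$.

In Sections II–IV, constants may depend on the bound for $S_N$. We have

$$\sum_kq_k^2=\frac T2\int S_N^2,\qquad\sum_kq_k^3=O(\epsilon T).\tag{4}$$

The known-image CRB for a frame of unit duration is of order $\epsilon$, so it suggests that registration is easy. But consider a part of the movie of total duration $L=o(\sqrt T)$. Its modes have SNR $q_kL/T$. By (2), its $\chi^2$ divergence from pure noise is $O(L^2/T)$ for every $\Delta$. A pair of frames of unit duration therefore carries vanishing information. The same calculation applies after any increase of the dose by a factor $o(\sqrt T)$.

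### C. Tracking a known image

Let $\mathcal U$ be the set of bounded, even, compactly supported functions $u\ge0$ on the frequency plane. For $u\in\mathcal U$, take a real image $f\in L^2(\mathbb R^2)$ with $|\hat f|^2=u$. Its autocorrelation is $V(x)=\int u(k)\cos(k\cdot x)$.

Observe $f(x-\Delta_t)$ in standard white noise on $[0,T]\times\mathbb R^2$. Let $I_T(u)$ be the mutual information between these data and $\Delta$. Their relative entropy with respect to pure noise is

$$\Psi_T(u)=\frac T2\int u-I_T(u).$$

Both quantities depend only on the inner products $\int_0^TV(X_t-X_t')\,dt$ of the signals.

We use the following consequence of the I-MMSE identity [15]. Let $\Phi_0,\Phi_1$ be square-integrable functions of $\Delta$ with values in real Hilbert spaces. Let $I_j$ be the information about $\Delta$ in $\Phi_j(\Delta)$ plus standard white noise. Then, for some coupling $(X,X')$ of two Brownian paths,

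$$I_1-I_0=\tfrac14E\left[\|\Phi_1(X)-\Phi_1(X')\|^2-\|\Phi_0(X)-\Phi_0(X')\|^2\right].\tag{5}$$

Indeed, observe $(\sqrt{1-s}\,\Phi_0,\sqrt s\,\Phi_1)$ in noise. The derivative of the information in $s$ is half the difference of the two minimum mean square errors. This equals the right side of (5) with $X=\Delta$ and $X'$ a posterior sample. Now integrate over $s\in[0,1]$.

**Lemma 1.** *The limit $\psi(u)=\lim_{T\to\infty}\Psi_T(u)/T$ exists, and:*

*(a) $\Psi_T(u)=T\psi(u)+O(\log T)$ for $T\ge2$, uniformly over $u$ with a common bound and a common compact support;*

*(b) $0\le\psi(u+u')-\psi(u)\le\frac12\int u'$;*

*(c) $\psi(u(L\,\cdot))=L^{-2}\psi(u)$ for $L>0$.*

*Proof.* Split $\Delta$ into its path up to time $T$ and its later increments. The chain rule gives $I_{T+T'}\ge I_T+I_{T'}$, so $I_T/T$ converges to its supremum.

Next, cut $[0,pT]$ into $p$ blocks with data $Y_0,\dots,Y_{p-1}$. Let $\Xi_j$ be $\Delta_{jT}$ rounded to $T^{-1}\mathbb Z^2$. Each increment of $\Xi$ has entropy $O(\log T)$, and the blocks are independent given $\Delta$. Hence

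$$I_{pT}\le Cp\log T+\sum_jI(\Delta;Y_j\mid\Xi_j)=Cp\log T+\sum_j\big[I(\Delta_{jT};Y_j\mid\Xi_j)+I_T\big].$$

The increments within block $j$ are independent of $\Delta_{jT}$, so revealing them can only increase $I(\Delta_{jT};Y_j\mid\Xi_j)$. That term is therefore at most $T\,E[V(0)-V(\Delta_{jT}-\Xi_j)]=O(1)$. Letting $p\to\infty$ proves (a).

The experiment for $u+u'$ is equivalent to the pair of experiments for $u$ and $u'$. Both $\Psi_T$ and $I_T$ increase when data are added, which gives (b). The spectrum $u(L\,\cdot)$ has autocorrelation $L^{-2}V(x/L)$. Brownian scaling then gives $\Psi_T(u(L\,\cdot))=\Psi_{T/L^2}(u)$, and (c) follows. ∎

### D. The limits of drift correction

**Theorem 1 (evidence and error).** *Assume (A).*

*(i) The ratio $F/T$ converges to*

$$\varphi(S)=\max_{Q}\left\{\psi(S^2Q)-\frac14\int S^2Q^2\right\},\tag{6}$$

*where the maximum is over even measurable functions $0\le Q\le1$.*

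*(ii) The function $\beta\mapsto\varphi(\sqrt\beta S)$ is convex, hence differentiable outside a countable set. If it is differentiable at $\beta=1$, then for every maximizer $Q$,*

$$R\longrightarrow\frac{\int S^2Q^2}{\int S^2}.$$

**Theorem 2 (threshold).** *Define $c_*\ge0$ by*

$$c_*^2=\inf_{u\in\mathcal U,\ \psi(u)>0}\frac{\int u^2}{4\psi(u)}.\tag{7}$$

*Then $2.41<c_*\le\sqrt{12\pi}<6.14$. Under (A):*

*(i) If $\sup S<c_*$, then $\sup_{\hat\Delta}E\,\mathcal P(\hat\Delta)\to0$.*

*(ii) If $S\ge c$ near the origin for some $c>c_*$, then a posterior sample satisfies $\liminf E\,\mathcal P(\hat\Delta)>0$.*

When $S$ is continuous and largest at the origin, the threshold is thus exactly $S(0)=c_*$.

The last theorem does not need (A). Writing $|\cdot|$ for distance on the torus, put

$$e_\kappa(X,z)=\frac1T\int_0^T\min\{1,\kappa^2|X_t-\Delta_t-z|^2\}\,dt.$$

**Theorem 3 (algorithm).** *For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $0<\kappa_*\le\pi$. Suppose that $C_\delta\epsilon\le1$ and that $q_k\ge C_\delta\epsilon$ whenever $\|k\|_\infty\le\kappa_*$. Then a randomized algorithm, given $T$ and the $q_k$, returns a path with*

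$$\min_ze_{\kappa_*}(\hat\Delta,z)\le\delta$$

*with probability at least $1-\delta$. For fixed $\delta$ it uses a number of arithmetic operations polynomial in $N$.*

Since $1-\cos(k\cdot x)\le2\min\{1,\kappa_*^2|x|^2\}$ at these frequencies, the conclusion gives $|m_k(\hat\Delta-\Delta)|\ge1-2\delta$ for all of them.

## III. Statistical properties of the evidence

For numbers $Q_k\in[0,1]$, consider the movie whose modes have the known amplitudes $q_k\sqrt{Q_k}$. Let $\Psi^N(Q)$ be its relative entropy with respect to pure noise. Changing the phases of the amplitudes does not change this number. Put

$$F^*=\max_Q\Big\{\Psi^N(Q)-\frac12\sum_kq_k^2Q_k^2\Big\}.$$

We first prove

$$F=F^*+O(\epsilon T+T^{2/3}\log T),\tag{8}$$

and then pass to the limit.

### A. Exchanging one Fourier mode

**Lemma 2.** *Fix $\Delta$ and a probability measure $\langle\cdot\rangle$ on paths, and let $X,X'$ be independent draws from it. Write $m=m_k(X-\Delta)$, $m'=m_k(X-X')$ and $q=q_k\le1/10$. If mode $k$ follows (1), then*

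$$E\log\langle\Lambda_k(X)\rangle=q^2\big\langle|m|^2-\tfrac12|m'|^2\big\rangle+O(q^3).\tag{9}$$

*If it has the fixed amplitude $b$, and $|b|,|b'|\le q$, then*

$$E\log\langle\Gamma_{k,b'}(X)\rangle=\big\langle2\operatorname{Re}(\bar b'b\,m)-|b'|^2\operatorname{Re}m'\big\rangle+O(q^3).\tag{10}$$

*The implied constants are absolute.*

*Proof.* In either case let $1+\chi_0$ be the true likelihood ratio, and let $1+\chi$ be the average inside the logarithm. Under pure noise each $\zeta_k(X)$ is a standard complex Gaussian. The formulas for $\Lambda$ and $\Gamma$, with Jensen's inequality, give

$$\|\chi_0\|_5+\|\chi\|_5\le Cq,\qquad\|(1+\chi)^{-1}\|_5\le C,\qquad E_0\chi=0.$$

We also have $|\log(1+\chi)-\chi+\chi^2/2|\le|\chi|^3(1+(1+\chi)^{-1})$. By Hölder's inequality,

$$E_0[(1+\chi_0)\log(1+\chi)]=E_0[\chi_0\chi]-\tfrac12E_0\chi^2+O(q^3).$$

The two terms are evaluated by (2). ∎

Adding a mode to the integral defining the evidence raises its mean logarithm by the expectation of (9) or (10). Here $\langle\cdot\rangle$ is the normalized measure defined by all the other modes, which are independent of mode $k$ given $\Delta$.

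### B. A lower bound on the evidence

Replace the modes, one at a time, by modes of known amplitude $b=b'=q_k\sqrt{Q_k}$. At every step $\langle\cdot\rangle$ is a true posterior. So $(X,\Delta)$ and $(X,X')$ have the same law, and the increments (9) and (10) average to

$$\tfrac12q_k^2E\langle|m'|^2\rangle+O(q_k^3)\qquad\text{and}\qquad q_k^2Q_kE\langle\operatorname{Re}m'\rangle+O(q_k^3).\tag{11}$$

Since $\frac12|m'|^2\ge Q_k\operatorname{Re}m'-\frac12Q_k^2$, summing over $k$ gives $F\ge F^*-C\epsilon T$.

### C. An upper bound on the evidence

We sort candidate paths by the blur they leave. A transfer function has about $N$ entries, but we show that it can be described accurately with $o(T)$ bits.

*Step 1: labels.* Let $\eta=T^{-1/6}$. Given a continuous path $D$, let $j\ge1$ be the least integer with $\max|D_t|\le2^j$. Sample $D$ at $r=\lceil C\eta^{-2}\log(2^j/\eta)\rceil$ independent uniform times, obtaining points $x_i$, and put $\mu_k=r^{-1}\sum_ie^{ik\cdot x_i}$.

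Both $\mu_k$ and $m_k(D)$ are $2^j$-Lipschitz in $k$. Apply Hoeffding's inequality on a grid of $C(2^j/\eta)^2$ frequencies. It shows that some sample has error at most $\eta/2$ on all of $[-\pi,\pi]^2$. After rounding the $x_i$ to $(\eta/10)\mathbb Z^2$,

$$\max_k|m_k(D)-\mu_k|\le\eta,\qquad|\mu_k|\le1.\tag{12}$$

For each $j$ the possible $\mu$ form a list of log-cardinality at most $C\eta^{-2}\log^2(2^j/\eta)$. The *label* of $D$ consists of $j$ and the first member of this list that satisfies (12). Let $Z_\ell$ be the part of $Z$ that comes from paths $X$ for which $X-\Delta$ has label $\ell$.

Draw $X$ from the posterior, and let $\mathsf L$ be the label of $X-\Delta$. Both paths are Brownian, so $Ej^2\le C\log^2T$. The entropy of the label therefore obeys $H(\mathsf L)\le CT^{1/3}\log^2T$. Since $P(\mathsf L=\ell\mid\Delta,y)=Z_\ell/Z$,

$$F=E\log Z_{\mathsf L}+H(\mathsf L\mid\Delta,y)\le E\log Z_{\mathsf L}+H(\mathsf L).\tag{13}$$

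*Step 2: exchange at a fixed label.* Fix $\ell$, with its function $\mu$. Fix a $\Delta$ for which the paths in $Z_\ell$ have positive prior mass. Put

$$b_k=q_k|\mu_k|^{1/2},\qquad b_k'=b_k\,\mu_k/|\mu_k|,$$

with $b_k'=0$ if $\mu_k=0$. Replace each mode in turn by one generated with amplitude $b_k$ but scored with $\Gamma_{k,b_k'}$. Keep the restriction on $X$ throughout.

Because of that restriction, $|m-\mu_k|\le\eta$ at every step. Hence

$$|m|^2\le2\operatorname{Re}(\bar\mu_km)-|\mu_k|^2+\eta^2,\qquad-\tfrac12|m'|^2\le-|\mu_k|\operatorname{Re}m'+\tfrac12|\mu_k|^2.$$

So (9) is at most (10) minus $\frac12q_k^2|\mu_k|^2$, up to an error $q_k^2\eta^2+O(q_k^3)$. After the last exchange we drop the restriction, which can only increase the integral. This gives

$$E[\log Z_\ell\mid\Delta]\le g_\ell(\Delta)-\frac12\sum_kq_k^2|\mu_k|^2+C(\eta^2+\epsilon)T,\tag{14}$$

where

$$g_\ell(\Delta)=E\Big[\log\int\prod_k\Gamma_{k,b_k'}(X)\,\nu(dX)\,\Big|\,\Delta\Big]$$

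and the data have amplitudes $b_k$. The mean log-likelihood ratio of a wrong model is at most that of the true model. Therefore

$$Eg_\ell(\Delta)\le\Psi^N(|\mu|).\tag{15}$$

*Step 3: fluctuations.* Define

$$U_\ell=\big(\log Z_\ell-E[\log Z_\ell\mid\Delta]\big)+\big(g_\ell(\Delta)-Eg_\ell(\Delta)\big).$$

We set the first bracket to zero when its paths have prior mass zero; almost surely $\mathsf L$ is not such a label. We claim that

$$Ee^{\theta U_\ell}\le e^{C\theta^2T}\qquad(0\le\theta\le1).\tag{16}$$

For the first bracket, fix $\Delta$ and reveal the modes one at a time. Mode $k$ enters $\log Z_\ell$ only through $W_k=\log\langle\Lambda_k\rangle$, where the average is defined by the other modes. We have $W_k\ge-q_k$. Each $\zeta_k(X)$ is a centered complex Gaussian of variance at most $1+q_k$. By Jensen's inequality, conditionally on the other modes,

$$Ee^{W_k/(2q_k)}\le\big\langle E\,e^{|\zeta_k(X)|^2/(2+2q_k)}\big\rangle\le2.$$

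The $k$th martingale difference is thus conditionally subexponential with scale $O(q_k)$. Its conditional moment generating function is at most $e^{C\theta^2q_k^2}$. We multiply these bounds and use (4).

For the second bracket, note that $\sum_k\log\Gamma_{k,b_k'}(X)$ is a Gaussian process given $\Delta$. Its mean depends only on $X-\Delta$, its covariance depends only on $X-X'$, and both are $O(T)$. It therefore has the law of $\mathcal H(X-\Delta)$, where $\mathcal H$ is the process for zero drift. Put

$$g(\Delta,p)=E\log\int e^{p\mathcal H(X-\Delta)}\nu(dX),$$

so that $g_\ell(\Delta)=g(\Delta,1)$. This function is convex in $p$, and Jensen's inequality gives $|g|\le CT$ for $0\le p\le3$. It is thus $CT$-Lipschitz in $p$ on $[1,2]$.

Let $h$ be a path with $h_0=0$ and $\|h\|^2=\int|\dot h|^2\le T$. For $1<p\le2$, the Cameron–Martin formula and Hölder's inequality give

$$g_\ell(\Delta+h)\le\frac{g(\Delta,p)}p+\frac{\|h\|^2}{2(p-1)}\le g_\ell(\Delta)+CT(p-1)+\frac{\|h\|^2}{2(p-1)}.$$

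Take $p=1+\|h\|/\sqrt T$. After subdividing longer shifts, we obtain $|g_\ell(\Delta+h)-g_\ell(\Delta)|\le C\sqrt T\|h\|$ for all such $h$ of finite norm. A function on Wiener space that is $L$-Lipschitz in these directions has centered moment generating function at most $e^{\theta^2L^2/2}$ [16]. Combining the two brackets by conditioning on $\Delta$ proves (16).

*Step 4: selecting the label.* We use the selection-bias argument of [17]. Let $p_\ell=P(\mathsf L=\ell)$. Then

$$E\,e^{\theta U_{\mathsf L}+\log p_{\mathsf L}}\le\sum_\ell p_\ell\,Ee^{\theta U_\ell}\le e^{C\theta^2T}.$$

Jensen's inequality gives $EU_{\mathsf L}\le H(\mathsf L)/\theta+C\theta T$. For $\theta=T^{-1/3}\log T$ this is $O(T^{2/3}\log T)$. By (14) and (15),

$$\log Z_{\mathsf L}\le U_{\mathsf L}+F^*+C(\eta^2+\epsilon)T.$$

Inserting this in (13) completes the proof of (8).

### D. Long movies

Regard $Q$ as a step function and put $u=S_N^2Q$. The signals defining $\Psi^N(Q)$ have inner products $\int_0^TV_N(X_t-X_t')\,dt$, where

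$$V_N(x)=\frac2N\sum_ku(k)\cos(k\cdot x),\qquad|V_N(x)-V(x)|\le C|x|/n.$$

By (5), $|\Psi^N(Q)-\Psi_T(u)|\le CT^{3/2}/n=C\epsilon T$. Lemma 1(a) now gives

$$\frac{F^*}T=\max_{Q\text{ step}}\Big\{\psi(S_N^2Q)-\frac14\int S_N^2Q^2\Big\}+o(1).$$

By Lemma 1(b), $\psi$ is Lipschitz in $L^1$, so we may replace $S_N$ by $S$. Every admissible $Q$ is the $L^1$ limit of its cell averages. Hence $F/T$ tends to the supremum in (6).

The supremum is attained. Along a weak-* convergent maximizing sequence, the autocorrelations converge boundedly and locally uniformly. Then $\Psi_T$ converges by (5), and $\psi$ converges by Lemma 1(a). The penalty is weakly lower semicontinuous. This proves Theorem 1(i).

We may also allow all bounded even $Q\ge0$ in (6). Replacing $Q$ by $\min(Q,1)$ does not lower the objective, by Lemma 1(b) and the inequality $\frac12(Q-1)\le\frac14(Q^2-1)$ for $Q\ge1$.

### E. From evidence to registration error

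Write $F(\beta)$, $r_k(\beta)$ and $R(\beta)$ for the movie with SNRs $\sqrt\beta q_k$, keeping the weights $q_k^2$ in $R$. Let $0\le\beta<\beta'$, and raise the modes from level $\beta$ to level $\beta'$ one at a time. By (11), step $k$ changes the mean log evidence by

$$\tfrac12(\beta'-\beta)q_k^2\tilde r_k+O(q_k^3),$$

where $\tilde r_k$ is the value of $r_k$ computed from the other modes at their current levels.

A weaker mode can be simulated from a stronger one by adding noise, so $\tilde r_k\le r_k(\beta')$. Replacing mode $k$ by pure noise changes the joint law of drift and data by $O(q_k)$ in total variation. The loss defining $r_k$ is bounded, so we also have $\tilde r_k\ge r_k(\beta)-O(q_k)$. Summing over $k$ and using Theorem 1(i),

$$\limsup R(\beta)\le\frac4{\int S^2}\cdot\frac{\varphi(\sqrt{\beta'}S)-\varphi(\sqrt\beta S)}{\beta'-\beta}\le\liminf R(\beta').\tag{17}$$

The slopes of successive chords therefore increase, which is convexity. If the derivative at $\beta=1$ exists, (17) shows that $R$ converges to $4/\int S^2$ times that derivative.

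Let $Q$ maximize (6). Using $Q/\beta$ as a trial function gives

$$\varphi(\sqrt\beta S)\ge\psi(S^2Q)-\frac1{4\beta}\int S^2Q^2,$$

with equality at $\beta=1$. So the derivative equals $\frac14\int S^2Q^2$. This proves Theorem 1(ii). ∎

## IV. The dose threshold

### A. Scale invariance

Under the dilation $u\mapsto u(L\,\cdot)$, both $\psi(u)$ and $\int u^2$ are multiplied by $L^{-2}$. The first factor comes from diffusion and the second from the dimension of the image. The ratio in (7) thus has no length scale.

If $\sup S\le c_*$, then for every $Q$,

$$\psi(S^2Q)\le\frac1{4c_*^2}\int S^4Q^2\le\frac14\int S^2Q^2,$$

so $\varphi(S)=0$. If $\sup S<c_*$, the same holds for $\sqrt{\beta'}S$ with some $\beta'>1$. Then (17) gives $R\to0$, and (3) proves Theorem 2(i).

Now suppose $S\ge c>c_*$ near the origin. Choose $u$ with $\psi(u)>\int u^2/(4c^2)$, and dilate it until $S\ge c$ on its support. The trial function $Q=u/S^2$ shows that $\varphi(S)>0$. Taking $\beta=0$ and $\beta'=1$ in (17) gives $\liminf R\ge4\varphi(S)/\int S^2>0$. This proves Theorem 2(ii).

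### B. The size of the constant

For independent Brownian paths $X,X'$, Jensen's inequality gives

$$\Psi_T(u)\le\log E\exp\int_0^TV(X_t-X_t')\,dt.$$

We use two classical results. For bounded continuous $V$, the right side divided by $T$ converges to $\sup_{\|g\|_2=1}\{\int Vg^2dx-\|\nabla g\|_2^2\}$ [18, Ch. 4]. In the plane,

$$\|g\|_4^4\le\frac2M\|\nabla g\|_2^2\|g\|_2^2,$$

where $M=11.70\ldots$ is the squared $L^2$ norm of the ground state of $\nabla^2g-g+g^3=0$ [19]. The same constant governs exponential moments of Brownian self-intersections [20].

By Cauchy–Schwarz and Plancherel,

$$\psi(u)\le\max_{s\ge0}\Big\{\|V\|_2\sqrt{2/M}\,s-s^2\Big\}=\frac{\int u^2}{2M}.$$

Hence $c_*^2\ge M/2$, and $c_*>2.41$.

For the upper bound take $u=12\pi(1-|k|^2)_+$. Then

$$\int u=\frac32,\qquad\int u^2=12\pi,\qquad2[V(0)-V(x)]\le\int u\,(k\cdot x)^2=\frac{|x|^2}4.$$

By (5), $I_T(u)$ is at most the information in the linear observation $\frac12\Delta_t$ plus white noise. That Gaussian channel has information $\frac12\log\cosh(T/2)$ per coordinate, so $I_T(u)\le T/2$. Thus $\psi(u)\ge\frac34-\frac12=\frac14$, and $c_*^2\le12\pi$. This completes the proof of Theorem 2. ∎

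### C. Strong coarse features do not move the threshold

**Corollary 4.** *Theorem 1(ii) and Theorem 2 remain true if the observer also has data $\Omega$, independent of the movie given $\Delta$, with $I(\Delta;\Omega)=o(T)$. This covers any further modes of the form (1), however strong, for which*

$$J=\sum\frac{|k|^2q_k^2}{1+q_k}=o(T).$$

*The weights in $\mathcal P$ and $R$ remain those of the original modes.*

*Proof.* Replace the prior by the law of $\Delta$ given $\Omega$. This raises $F$ by $I(y;\Omega)\le I(\Delta;\Omega)=o(T)$. The derivation of (17) is unchanged, and both conclusions follow as before.

For the further modes, let $X$ be $\Delta$ sampled at multiples of the time $L^2$, rounded to $L\mathbb Z^2$, and held constant in between. Then $H(X)\le CT/L^2$ and $E|X_t-\Delta_t|^2\le CL^2$. The relative entropy between the laws of mode $k$ under $\Delta$ and under $X$ is

$$\frac{q_k^2}{1+q_k}\big(1-|m_k(X-\Delta)|^2\big),$$

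which has mean at most $CL^2|k|^2q_k^2/(1+q_k)$. So $I(\Delta;\Omega)\le C(T/L^2+L^2J)$. Optimizing $L$ gives $C\sqrt{TJ}=o(T)$. ∎

## V. Coarse-to-fine Super Registration

We now prove Theorem 3. Each stage uses the current path to learn one octave of the image, and then shifts that model to find a better path. The next octave has four times as many modes and requires four times as many time steps. The same SNR therefore suffices at every stage.

### A. The algorithm

In this section $c$ and $C$ are absolute constants. We choose a small $\gamma\le\delta$, then a small $\eta$, and finally a large $C_\delta$.

Since $Ee_\kappa(0,0)\le\kappa^2T$, the zero path satisfies the theorem if $\kappa_*^2T\le\delta\gamma/2$. Otherwise we use the scales $\kappa=\kappa_0,2\kappa_0,\dots,\kappa_*$, where $\delta\gamma/8<\kappa_0^2T\le\delta\gamma/2$. We start from $\hat X=0$.

By adding simulated noise and rescaling, reduce each mode up to $\kappa_*$ to SNR $C_\delta\epsilon$. Then add and subtract a further independent noise, and divide by $\sqrt2$. This gives two movies with the same image and drift, independent noises, and SNR $q=C_\delta\epsilon/2$. Write $\zeta'$ and $\zeta''$ for their aligned sums.

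At scale $\kappa$, let $\mathcal B$ be the set of modes with $\kappa/2<\|k\|_\infty\le\kappa$. Cut $[0,T]$ into $p$ equal bins, where $p$ is the least power of two with $p\ge\kappa^2T/\eta^2$. Let $\mathcal X$ be the set of paths that

- are constant on each bin, with values in $(\eta/\kappa)\mathbb Z^2$;
- start within $3/\kappa_0$ of the origin;
- have jumps of total $\ell^1$ length at most $10p$ grid steps.

The stage replaces $\hat X$ by a maximizer over $\mathcal X$ of

$$\mathcal S(X)=\frac1{q|\mathcal B|}\sum_{k\in\mathcal B}\operatorname{Re}\Big(\overline{\zeta_k'(\hat X)}\,\zeta_k''(X)\Big).$$

### B. Errors do not accumulate

We show that if $e_\kappa(\hat X,z)\le\gamma$, then with high probability the new path has $e_{2\kappa}(\cdot,z')\le\gamma$ for some $z'$ with $|z'-z|\le1/\kappa$. The offsets then stay within $2/\kappa_0$ of the origin. By Markov's inequality the hypothesis holds at the first stage, with $z=0$, with probability at least $1-\delta/2$.

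*The mean score.* Condition on $\Delta$ and the earlier octaves. The amplitudes and noises in $\mathcal B$ are independent of these, so

$$E\,\mathcal S(X)=\frac1T\int_0^TG(X_t-\Delta_t)\,dt,$$

where

$$G(x)=\frac1T\int_0^TG_0(x-\hat X_s+\Delta_s)\,ds,\qquad G_0(x)=\frac1{|\mathcal B|}\sum_{k\in\mathcal B}\cos(k\cdot x).$$

Because $C_\delta\epsilon\le1$, the number $\kappa n$ is large. So $|\mathcal B|\ge cN\kappa^2$, and the square $(\kappa/2,\kappa]^2$ holds, up to sign, a fixed fraction of $\mathcal B$. The average of $e^{ik\cdot x}$ over that square is, in modulus, a product of two Dirichlet kernels. It follows that

$$1-G_0(x)\ge c\min\{1,\kappa^2|x|^2\}.$$

Derivatives of $G_0$ of order $j\le3$ are $O(\kappa^j)$. Its Hessian is therefore at most $-c\kappa^2$ on a disc of radius $r_0/\kappa$, for an absolute $r_0\in(0,1)$.

By the hypothesis, derivatives of order $j\le2$ of $G$ and of $G_0(\cdot-z)$ differ by at most $C\kappa^j\sqrt\gamma$. For small $\gamma$, the function $G$ is thus uniformly concave on the disc of radius $r_0/\kappa$ about $z$. On the boundary and outside, it lies a fixed amount below $G(z)$. Its maximum $z'$ is inside the disc, and

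$$c\min\{1,\kappa^2|x-z'|^2\}\le G(z')-G(x)\le C\min\{1,\kappa^2|x-z'|^2\}.\tag{18}$$

*A good candidate.* Let $t_i$ be the left end of bin $i$. Let $X^*$ equal $\Delta_{t_i}+z'$ on that bin, rounded to the grid. The bins have length at most $\eta^2/\kappa^2$, and their increments are independent. By Chebyshev's inequality, with probability at least $1-C/p$,

$$\sum_i\|\Delta_{t_{i+1}}-\Delta_{t_i}\|_1\le\frac{8p\eta}\kappa,\qquad\frac{\kappa^2}T\sum_i\int_{t_i}^{t_{i+1}}|\Delta_t-\Delta_{t_i}|^2dt\le2\eta^2.$$

This event depends only on $\Delta$. Rounding adds at most two grid steps to each jump. So on this event $X^*\in\mathcal X$ and $e_\kappa(X^*,z')\le C\eta^2$.

*Noise in the score.* There are at most $e^{Cp}$ sequences of jumps. There are at most $Cp/(\delta\gamma)$ starting points, which is less than $e^p$ when $\eta$ is small. Hence $|\mathcal X|\le e^{Cp}$.

For fixed $X$, the terms of $\mathcal S(X)$ are conditionally independent products of Gaussians of variance at most 2. Bernstein's inequality gives

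$$P\big(|\mathcal S(X)-E\,\mathcal S(X)|>\eta^2\big)\le2e^{-c\eta^4q^2|\mathcal B|}\le2e^{-c\eta^6C_\delta^2p}.$$

For large $C_\delta$, all scores are within $\eta^2$ of their means with probability at least $1-e^{-p}$.

*Induction.* Compare the maximizer with $X^*$ and use (18). The maximizer has $e_\kappa(\cdot,z')\le C\eta^2$. Thus $e_{2\kappa}(\cdot,z')\le4C\eta^2\le\gamma$, as required.

The number $p$ quadruples at each stage and starts above $\delta\gamma/(8\eta^2)$. The failure probabilities of all stages therefore sum to at most $C\eta^2/(\delta\gamma)\le\delta/2$. With probability at least $1-\delta$, the last path has $\min_ze_{\kappa_*}(\cdot,z)\le\gamma\le\delta$.

### C. Computational cost

The bins are nested, so the algorithm needs only the frames formed at the finest scale. There are $O(1+T/\eta^2)$ of them, and $T\le N$. The score is a sum over bins of a function of the position in that bin. It is maximized exactly by dynamic programming, with a state that records the bin, the position and the length used so far. For fixed $\delta$ there are $O(p^4)$ states and $O(\log N)$ stages. This completes the proof of Theorem 3. ∎

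## VI. Conclusion

For a Gaussian image under Brownian drift, at spectral SNR of order $\epsilon$, the cost of not knowing the image is the quadratic penalty in (6). In two dimensions this penalty scales like the evidence gained by tracking. The result is a threshold set by the ratio of the drift to the field width. Neither the known-image CRB nor a single pair of sharp frames shows any sign of it.

Theorem 3 gives the practical counterpart. Suppose the drift is a small enough fraction of the field, and a drift-free exposure would have SNR at least one up to some frequency. Then the blur up to that frequency can be almost entirely removed in polynomial time, however faint the frames are.

Several questions remain open. We have no closed form for $c_*$. The sharp threshold concerns partial recovery, and we do not know whether a polynomial-time algorithm reaches it exactly. Photon-counting noise, non-periodic scenes and non-rigid motion are outside our model.
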